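# Covariate-dependent degree thresholds for polynomial least squares in varying-coefficient models with repeated measurements

Claude

*Autonomous unpublished manuscript*

## Summary

We study how many basis functions the least squares estimator of a varying-coefficient model can use when it is fitted to $N$ repeated measurements. We assume independent observation times, bounded covariates, errors with four moments, comparable weights, no dominant subject and mild continuity of the design. When the $l$th curve is fitted by a polynomial with about $\kappa_l(N\log N)^{1/2}$ terms, we bound its integrated squared error in terms of an explicit exponent $\tau_l$. For normal measurement errors the exponent is shown to be exact in two cases: arbitrary degrees with covariates in general position, and a common degree with an arbitrary covariate distribution. In these cases, if $\kappa_l>0$ and the squared approximation error and the between-subject variance term are $O(N^{-1/2})$, the error is $N^{\max(\tau_l,1/2)-1+o_p(1)}$. The threshold for each curve depends on the degrees of the other curves and on the mass that the covariates place on subspaces.

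*Some key words:* Basis function; Consistency; Least squares; Longitudinal data; Matroid; Polynomial regression; Varying-coefficient model.

## 1. Introduction

Suppose that subject $i$, for $i=1,\ldots,n$, is observed at times $t_{i1},\ldots,t_{in_i}$ in $[0,1]$, and let $N=\sum_i n_i$. The varying-coefficient model is

$$Y_{ij}=X_i(t_{ij})^{\rm T}\beta(t_{ij})+Z_i(t_{ij})+e_{ij},\tag{1·1}$$

where $X_i$ is an $R^d$-valued covariate process, $\beta=(\beta_1,\ldots,\beta_d)^{\rm T}$ is unknown, $Z_i$ is a subject-level error process and $e_{ij}$ is measurement error.

Huang et al. (2002) expand each $\beta_l$ in its own number $K_l$ of basis functions and estimate the expansions by weighted least squares. Their Theorem 1 gives consistency and a rate of convergence under a growth condition, which for polynomial bases requires at least $\max_lK_l^3=o(n)$. Huang et al. (2004) developed the spline case further. For mean estimation, the dependence of the rate on the numbers of measurements and on the weights was clarified by Cai & Yuan (2011), Zhang & Wang (2016) and Gupta & Sriperumbudur (2026).

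The weakest growth conditions that we know of come from series regression with independent observations. For polynomials with $K$ terms, $K^2\log K=o(N)$ suffices (Cohen et al., 2013; Belloni et al., 2015; Chen & Christensen, 2015), while the fit is exponentially ill conditioned when $K$ is a power of $N$ above $1/2$ (Xu & Zhang, 2024). On an equally spaced grid, the instability of a single polynomial is governed by $K^2/N$ (Coppersmith & Rivlin, 1992; Rakhmanov, 2007). All these results concern one curve. In (1·1) several curves compete for the same observations, each of which reveals only one linear combination of them.

We determine the effect of this competition. For example, suppose that there is an intercept, that the other covariates have a joint density and that the times are uniform. Under the conditions of Corollary 1, the estimator of $\beta_l$ loses consistency when

$$\sum_{j=1}^d\{K_j^2-(K_j-K_l)_+^2\}$$

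crosses $N\log N$, and it loses the usual rate at half that value. For the whole vector $\beta$ the critical surface is therefore the sphere $\sum_jK_j^2=N\log N$. With a common degree we find the threshold of every curve for any covariate distribution, including discrete ones.

The estimator is described in § 2 and the results are stated in § 3. Proofs are in the Appendix.

## 2. Estimation method

Let $\mathbb G_l$ be a $K_l$-dimensional space of bounded functions on $[0,1]$, and let $\mathbb G=\mathbb G_1\times\cdots\times\mathbb G_d$. Take nonrandom weights $w_i\geqslant0$ with $\sum_in_iw_i=1$. The estimator $\hat\beta$ of Huang et al. (2002) minimises

$$\sum_{i=1}^n\sum_{j=1}^{n_i}w_i\{Y_{ij}-X_i(t_{ij})^{\rm T}g(t_{ij})\}^2$$

over $g\in\mathbb G$, without truncation or penalty. With $\|\cdot\|$ the $L_2[0,1]$ norm, write ${\rm ISE}(\hat\beta_l)=\|\hat\beta_l-\beta_l\|^2$ and ${\rm ISE}(\hat\beta)=\sum_l{\rm ISE}(\hat\beta_l)$. Put $K_n=\max_lK_l$ and

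$$a_n=\sum_in_iw_i^2,\qquad b_n=\sum_in_i^2w_i^2,$$

$$\rho_n=\sum_l\inf_{g\in\mathbb G_l}\sup_t|\beta_l(t)-g(t)|,\qquad A_n=\max_l\sup_{0\ne g\in\mathbb G_l}\frac{\sup_t|g(t)|}{\|g\|}.$$

Throughout, $d$ is fixed, the $n_i$ are nonrandom, $\beta$ is bounded and $n\to\infty$.

## 3. Statistical properties

### 3·1. General bases

The first three assumptions are those of Huang et al. (2002), with measurement error written separately.

*Assumption* 1. The $t_{ij}$ are independent, with a common density $f$ bounded away from zero and infinity.

*Assumption* 2. The $X_i$ are independent copies of a bounded measurable process $X$. The eigenvalues of $\Sigma(t)=E\{X(t)X(t)^{\rm T}\}$ are bounded away from zero.

*Assumption* 3. The $Z_i$ are independent copies of a measurable process $Z$ with mean zero and bounded variance. The $e_{ij}$ are independent and identically distributed, with mean zero and variance $\sigma^2<\infty$. The four families $\{t_{ij}\}$, $\{X_i\}$, $\{Z_i\}$ and $\{e_{ij}\}$ are independent.

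**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $\hat\beta$ is defined as in § 2.*

(a) *If $(A_n^2a_n+b_n)\log(2K_n)\to0$, then $\hat\beta$ is unique with probability tending to one, and ${\rm ISE}(\hat\beta)=O_p(K_na_n+b_n+\rho_n^2)$.*

(b) *If $\hat\beta$ is unique with probability tending to one and the $e_{ij}$ are normal with $\sigma>0$, then $K_l/N=O_p\{{\rm ISE}(\hat\beta_l)\}$.*

Huang et al. (2002) assume $A_n^2K_n\max_i(n_iw_i)\to0$ and obtain $O_p(K_nb_n+\rho_n^2)$ for general bases. Part (a) weakens their condition and gives every basis the rate that they prove for splines. It adapts the matrix concentration argument of Cohen et al. (2013), and serves here as a baseline. The main results concern degrees that this argument does not reach.

### 3·2. Polynomial bases

Let $P_t$ be the distribution of $X(t)$.

*Assumption* 4. The functions $f$ and $\Sigma$ are continuous on $[0,1]$, and $P_t$ is continuous in total variation at $t=0$ and $t=1$. The fourth moments of $Z(t)$ and $e_{ij}$ are bounded. The $Nw_i$ are bounded away from zero and infinity, and $\max_in_i=o(N/\log^8N)$.

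*Assumption* 5. The space $\mathbb G_l$ consists of the polynomials of degree less than $K_l$. The covariates are labelled so that $K_1\geqslant\cdots\geqslant K_d$, and $K_l/(N\log N)^{1/2}\to\kappa_l\in[0,\infty)$.

For a finite measure $Q$ on $R^d$ and a subspace $V$, let $r(V)=Q\{x:x\not\perp V\}$. This is the rate at which observations carry information on coefficient curves with values in $V$. Let $V_j$ be the span of the first $j$ coordinate axes, and define

$$\theta_j(Q)=\inf_{\{0\}\ne V\subseteq V_j}\frac{r(V)}{\dim V}.$$

For an endpoint $h\in\{0,1\}$ put $Q_h=f(h)P_h$. Assumption 2 and the Paley–Zygmund inequality give $\theta_j(Q_h)>0$. With $\kappa_{d+1}=0$, define

$$\tau_{lh}=\sum_{j=1}^d\frac{2}{\theta_j(Q_h)}\int_{\kappa_{j+1}}^{\kappa_j}\min(y,\kappa_l)\,dy.\tag{3·1}$$

We call the covariates *balanced* if $\theta_j(Q_h)=f(h)/j$ for $h=0,1$ and every $j$ with $\kappa_j>\kappa_{j+1}$. This holds when they are in general position, meaning that $P_0$ and $P_1$ give no mass to any proper subspace. An intercept together with covariates that have a joint density is an example. Write $f_*=\min\{f(0),f(1)\}$ and $R_n^2=K_n/N+b_n+\rho_n^2$.

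**Theorem 2.** *Suppose that Assumptions 1–5 hold, and let $\tau_l=\max(\tau_{l0},\tau_{l1})$.*

(a) *With probability tending to one $\hat\beta$ is unique, and for every $\epsilon>0$*

$${\rm ISE}(\hat\beta_l)=O_p\{R_n^2(1+N^{\tau_l-1/2+\epsilon})\}.\tag{3·2}$$

(b) *If the covariates are balanced, then*

$$\tau_l=f_*^{-1}\sum_{j=1}^d\{\kappa_j^2-(\kappa_j-\kappa_l)_+^2\}.\tag{3·3}$$

*If also the $e_{ij}$ are normal with $\sigma>0$, then for every $\epsilon>0$*

$${\rm pr}\{{\rm ISE}(\hat\beta_l)\geqslant N^{\tau_l-1-\epsilon}\}\to1.\tag{3·4}$$

With a common degree, balance is not needed. Define

$$\vartheta_l(Q)=\sup_U\ \inf_{V\supsetneq U}\frac{r(V)-r(U)}{\dim V-\dim U},$$

where $U$ ranges over the subspaces, including $\{0\}$, on which the $l$th coordinate vanishes.

**Theorem 3.** *Suppose that Assumptions 1–5 hold with $\kappa_1=\cdots=\kappa_d=\kappa>0$, and now let*

$$\tau_l=\kappa^2/\min\{\vartheta_l(Q_0),\vartheta_l(Q_1)\}.$$

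*Then (3·2) holds. If the $e_{ij}$ are normal with $\sigma>0$, then (3·4) holds.*

**Corollary 1.** *In the setting of Theorem 2(b) or Theorem 3, suppose that the $e_{ij}$ are normal with $\sigma>0$, that $\kappa_l>0$ and that $b_n+\rho_n^2=O(N^{-1/2})$. Then*

$${\rm ISE}(\hat\beta_l)=N^{\max(\tau_l,1/2)-1+o_p(1)}.$$

*The error has the exact order $K_l/N$ in probability if $\tau_l<1/2$, and a larger order if $\tau_l>1/2$. It tends to zero in probability if $\tau_l<1$, and to infinity if $\tau_l>1$.*

The condition on $b_n+\rho_n^2$ holds, for example, if $\max_in_i=O(N^{1/2})$, $\kappa_d>0$ and $\beta$ is Hölder continuous of order $1/2$. Normality enters only the lower bounds.

*Remark* 1. For two balanced covariates and uniform times, $\tau_1=\kappa_1^2+\kappa_2^2$ and $\tau_2=2\kappa_1\kappa_2$. Take covariates in general position and $(\kappa_1,\kappa_2)=(0.9,0.6)$. Under Corollary 1, either curve would be estimated consistently if the other were known, yet both estimators diverge in the joint fit.

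*Remark* 2. For covariates in general position, $\vartheta_l(Q_h)=f(h)/d$. For an intercept and a treatment indicator with success probability $p$, it equals $f(h)(1-p)$ for the baseline curve and $f(h)\min(p,1-p)$ for the treatment effect. Ratios of mass to dimension like $\theta_j$ also govern the existence of robust scatter estimators (Kent & Tyler, 1991), and $\vartheta_l$ is a slope of the kind introduced by Harder & Narasimhan (1975).

*Remark* 3. When the $\kappa_l$ are unequal and the covariates are not balanced, we prove only the upper bound (3·2), and it is not always sharp. For instance, group indicators split (1·1) into separate regressions, each with its own threshold. We also do not treat the boundary cases $\tau_l=1/2$ and $\tau_l=1$ beyond the exponent in Corollary 1.

## Appendix

### *Proofs*

Index the observations by $k=(i,j)$, with times $t_k$, weights $w_k$ and covariates $x_k=X_i(t_{ij})$. Abbreviate $x_k^{\rm T}g(t_k)$ to $x_k^{\rm T}g$, and put

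$$\|g\|_n^2=\sum_kw_k(x_k^{\rm T}g)^2,\qquad\|g\|_*=\max_k|x_k^{\rm T}g|.$$

Let $g^*\in\mathbb G$ be a componentwise best uniform approximation to $\beta$. Put $u_k(t)=X_i(t)^{\rm T}(\beta-g^*)(t)+Z_i(t)+e_{ij}$ and $u_k=u_k(t_k)$. Then $\hat g=\hat\beta-g^*$ is the least squares fit to the $u_k$. Let $\mathcal F$ be generated by all the $X_i$, $Z_i$ and $e_{ij}$. Given $\mathcal F$, the times remain independent. The positive constants $c$ and $C$ may change from line to line, and 'with high probability' means with probability tending to one.

*Proof of Theorem* 1. (a) Let $(p_s)$ be an orthonormal basis of $\mathbb G$ and let $U_k=(x_k^{\rm T}p_s)_s$, so that $|U_k|^2\leqslant CA_n^2$. By Markov's inequality, the subjects with $w_i\leqslant4a_n$ and $n_iw_i\leqslant4b_n$ carry at least half of the total weight. Their contribution to the Gram matrix $\sum_kw_kU_kU_k^{\rm T}$ has conditional mean $\sum_in_iw_iH_i$ given $\mathcal F$, where the $H_i$ are independent, $0\preceq H_i\preceq CI$ and $EH_i\succeq cI$.

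A sum of independent nonnegative definite $D\times D$ matrices, each of norm at most $M$, whose mean is at least $\mu I$, is at least $\mu I/2$ except with probability $De^{-\mu/(8M)}$ (Tropp, 2012). Apply this first to the $n_iw_iH_i$ and then, given $\mathcal F$, to the $w_kU_kU_k^{\rm T}$. The Gram matrix is at least $cI$ with high probability, and then $\|\hat g\|\leqslant C|z|$, where $z=\sum_kw_ku_kU_k$.

Conditional independence gives $E|z-E(z\mid\mathcal F)|^2\leqslant CK_na_n$. Bessel's inequality and independence across subjects give

$$E|E(z\mid\mathcal F)|^2\leqslant CE\Big\|\sum_{k=(i,j)}w_ku_k(\cdot)X_i(\cdot)\Big\|^2\leqslant C(\rho_n^2+b_n).$$

(b) Condition on everything except the $e_{ij}$, and let $p\in\mathbb G$. We can write $\int\hat\beta_lp_l=\sum_k\alpha_kY_k$. Least squares reproduces $p$, so $\sum_k\alpha_kx_k^{\rm T}p=\|p_l\|^2$. By the Cauchy–Schwarz inequality, the conditional variance satisfies

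$${\rm var}\Big(\int\hat\beta_lp_l\Big)\geqslant\sigma^2\|p_l\|^4\Big/\sum_k(x_k^{\rm T}p)^2.\tag{A·1}$$

Sum this over an orthonormal basis of $\mathbb G_l$, with the other components zero. The total variance $T$ is at least $\sigma^2K_l^2/\sum_{s,k}(x_k^{\rm T}p_s)^2$, and the denominator is $O_p(NK_l)$. Finally, a normal vector $\xi$ with any mean and total variance $T$ satisfies

$${\rm pr}(|\xi|^2\leqslant\epsilon T)\leqslant e\,E\exp\{-|\xi|^2/(\epsilon T)\}\leqslant e(1+2/\epsilon)^{-1/2}.\qquad\square$$

From now on Assumptions 1–5 are in force. Put $\ell=\log N$ and $W=f\Sigma$, and let $J$ be the set of points of $[0,1]$ within $\ell^4/N$ of an endpoint. Partition $[0,1]\setminus J$ into intervals $I$, called cells, with

$$|I|\asymp\{t(1-t)\}^{1/2}N^{-1/2}\ell^{-3/4}\qquad(t\in I).$$

Call a random set of points $(t_k,x_k)$ with bounded $x_k$ a *regular design* if it has the following two properties.

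(D1) Its restriction to the times within $2\ell^4/N$ of the endpoints is within total variation distance $o(1)$ of a Poisson process with intensity $N\,dt\,Q_t(dx)$. Here $Q_t\to Q_h$ in total variation as $t\to h$, and $\theta_d(Q_h)>0$, for $h=0,1$.

(D2) With high probability, for every cell $I$ and unit vector $v$ there is a $t_k\in I$ with $|x_k^{\rm T}v|\geqslant c$.

**Lemma A1.** *The observed design is regular, with $Q_t=f(t)P_t$. With high probability, uniformly over the cells,*

$$\sum_{t_k\in I}w_kx_kx_k^{\rm T}=\int_IW+o(|I|),\qquad\sum_{t_k\in I}w_k\leqslant C|I|.\tag{A·2}$$

*Proof.* We have $N|I|\geqslant c\ell^{5/4}$ and $b_n=o(\ell^{-8})$. Apply Bernstein's inequality given $\mathcal F$, and then Hoeffding's inequality across subjects. A deviation of $\ell^{-1/10}|I|$ in either sum has probability at most $C\exp(-c\ell^{21/20})$. There are at most $N$ cells, so (A·2) follows, and it implies (D2).

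The probability that some subject has two observations within $2\ell^4/N$ of the endpoints is $O(\ell^8\sum_in_i^2/N^2)=o(1)$. Otherwise the covariates of these observations are conditionally independent given the times, with laws $P_{t_k}$. Poisson approximation of the binomial count, with error $O(\ell^8/N)$, gives (D1). $\square$

The next lemma uses three known results.

(i) If $\psi$ is entire and $|\psi(z)|\leqslant e^M|\psi(0)|$ for $|z|\leqslant4$, then $\sup_A|\psi|\geqslant(|A|/C)^{M/\log2}|\psi(0)|$ for every measurable subset $A$ of a unit interval containing zero (Kovrijkine, 2001, Lemma 1).

(ii) A finite family of vectors in $R^j$ contains $m$ disjoint bases if, for every subspace $V$, at least $m\dim V$ of them are not orthogonal to $V$ (Edmonds, 1965).

(iii) For a class of sets with growth function $\Pi$, the probability that $m\geqslant8/\epsilon$ independent identically distributed points miss some member of probability at least $\epsilon$ is at most $2\Pi(2m)2^{-\epsilon m/2}$ (Blumer et al., 1989).

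**Lemma A2.** *Let $Q$ be a finite measure with bounded support and $\theta_j=\theta_j(Q)>0$, and let $\epsilon>0$. Let $(s_k,x_k)$ be a Poisson process on $[-L,L]\times R^d$ with intensity $ds\,Q(dx)$. There are $\alpha,c>0$ such that, for large $L$, the following holds with probability at least $1-e^{-cL}$.*

*Let $\nu_j\geqslant0$ satisfy $\sum_j\nu_j/\theta_j\leqslant1/(1+\epsilon)$, and put $\mu_l=\sum_{j\geqslant l}\nu_j$. Let $F=(F_1,\ldots,F_d)^{\rm T}$ be entire and real on the real axis, with $\max_{-1\leqslant s\leqslant1}|F(s)|\geqslant1$ and*

$$|F_l(z)|\leqslant\exp(\alpha L+\pi\mu_l|{\rm Im}\,z|)\qquad(|z|\leqslant2L).$$

*Then $\max_k|x_k^{\rm T}F(s_k)|\geqslant e^{-L}$.*

*Proof.* There are a $\gamma\in(0,1)$ and finitely many rational vectors $\nu'$, with $\sum_j\nu_j'/\theta_j<1$, such that every admissible $\nu$ satisfies $\nu_j+\gamma\leqslant\nu_j'$ for all $j$ for one of them. It suffices to treat one $\nu'$. Put $\mu_l'=\sum_{j\geqslant l}\nu_j'$ and $\alpha=\gamma/4$.

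We choose a small $\eta>0$ and then a large integer $B$ for which the $B\nu_j'$ are integers. Dependence of constants on $\eta$ or $B$ is shown by a subscript, except in probabilities of the form $e^{-cL}$. Decreasing $L$ by less than $B$, we may assume that it is a multiple of $B$. Cut $[-L,L]$ into blocks of length $B$.

Fix distinct points $\xi_1,\ldots,\xi_{B\mu_1'}$ in $[1,B-1]$, and let

$$\omega_l(z)=\prod_{i\leqslant B\mu_l'}\sin\{\pi(z-\xi_i)/B\}.$$

The zero sets $T_l$ of $\omega_l$ in $[-L,L]$ are nested, $T_1\supseteq\cdots\supseteq T_d$. Say that a node $\xi\in T_j\setminus T_{j+1}$ has type $j$, where $T_{d+1}$ is empty. Each block has $B\nu_j'$ nodes of type $j$. For a real vector $\mathbf c=(c_{l\xi})$, of dimension $D\asymp L$, define $p$ and $U$ by

$$p_l(z)=\sum_{\xi\in T_l}c_{l\xi}\frac{\omega_l(z)}{\omega_l'(\xi)(z-\xi)},\qquad x^{\rm T}p(z)=U(z,x)^{\rm T}\mathbf c.$$

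Then $p_l(\xi)=c_{l\xi}$ for $\xi\in T_l$, and $|p(z)|\leqslant C_B|\mathbf c|\exp(\pi\mu_1'|{\rm Im}\,z|)$. Write $U_k=U(s_k,x_k)$. We claim that, with probability at least $1-e^{-cL}$,

$$\sup_{s\in R}|p(s)|\leqslant e^{\gamma L/4}\max_k|U_k^{\rm T}\mathbf c|\quad\text{for all }\mathbf c.\tag{A·3}$$

To prove this, thin the process into $d+1$ independent parts, with proportions $\pi_j>\nu_j'/\theta_j$ for $j\leqslant d$ and $\pi_{d+1}>0$.

*Step* 1. We first control all but a few directions. Call a block full if, for each $j\leqslant d$, the first $j$ coordinates of its marks from part $j$ contain $B\nu_j'$ disjoint bases of $R^j$, each with absolute determinant at least $c_B$. Subspaces form a Vapnik–Chervonenkis class. By the uniform law of large numbers and (ii), we can therefore choose $B$, and then $c_B\leqslant1$, so that a block is full with probability at least $1-\eta$. Except with probability $e^{-cL}$, a proportion at least $1-2\eta$ of the blocks are full.

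Condition on the counts and marks in each block, so that the positions are independent and uniform in their blocks. Assign one basis of $R^j$ to each node of type $j$ in each full block. This selects $m\geqslant(1-2\eta)D$ points. Let $\Delta(s)$ be the determinant of the $m\times m$ matrix with rows $U(s_k,x_k)^{\rm T}$, restricted to the columns of these nodes.

Let $s^0$ be the configuration in which each selected point sits at its node. At a node $\xi$ of type $j$, the row involves only $c_{1\xi},\ldots,c_{j\xi}$ and coefficients attached to nodes of higher type. The matrix at $s^0$ is therefore block triangular, with the chosen bases on the diagonal, and $|\Delta(s^0)|\geqslant c_B^m$.

For any $s$ in the cube of possible positions, Hadamard's inequality gives

$$|\Delta\{s^0+z(s-s^0)\}|\leqslant e^{C_BL}|\Delta(s^0)|\qquad(|z|\leqslant4).$$

By (i), the set where $|\Delta|\leqslant e^{-\eta^2L^2}$ occupies a fraction at most $e^{-cL}$ of each segment from $s^0$ to the boundary of the cube. Given its segment, a uniform point of the cube has a relative position $u$ with density $mu^{m-1}\leqslant m$. Hence that set has probability at most $me^{-cL}$. This use of segments follows the final remark of Kovrijkine (2001), who credits Nazarov.

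All singular values of the matrix are at most $C_Bm^{1/2}$. If $|\Delta|>e^{-\eta^2L^2}$ and $L$ is large, at most $2\eta L$ of them are below $e^{-\eta L}$. Restoring the omitted columns cannot decrease singular values. There is thus a subspace $\mathcal V$ of dimension at most $C\eta L$ such that

$${\rm dist}(\mathbf c,\mathcal V)\leqslant e^{2\eta L}\max_k|U_k^{\rm T}\mathbf c|\quad\text{for all }\mathbf c.\tag{A·4}$$

*Step* 2. Part $d+1$, which is independent of $\mathcal V$, controls the remaining directions. If $|\mathbf c|=1$, then $|p_l(\xi)|\geqslant D^{-1/2}$ for some $l$ and $\xi$. Apply (i) on a subinterval of $[-L,L]$ of length $\eta^{1/2}L$ containing $\xi$. It gives $|p|\geqslant\exp(-C\eta^{1/2}L)$ on half of that subinterval.

Since $\theta_d>0$, we have $Q\{|x^{\rm T}v|\geqslant c\}\geqslant c$ for all unit $v$. A point of part $d+1$ therefore falls in

$$\{(s,x):|U(s,x)^{\rm T}\mathbf c|\geqslant c\exp(-C\eta^{1/2}L)\}$$

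with probability at least $c\eta^{1/2}$. For $\mathbf c\in\mathcal V$ these sets are unions of two half-spaces in $\dim\mathcal V$ variables. Part $d+1$ has between $cL$ and $CL$ points, except with exponentially small probability. By Sauer's lemma and (iii), it meets all these sets except with probability

$$2\exp\{C\eta\log(1/\eta)L-c\eta^{1/2}L\},$$

which is exponentially small if $\eta$ is small. Thus $|\mathbf c|\leqslant\exp(C\eta^{1/2}L)\max_k|U_k^{\rm T}\mathbf c|$ on $\mathcal V$. Split a general $\mathbf c$ into its projections on $\mathcal V$ and $\mathcal V^\perp$ and use (A·4). The same inequality follows for all $\mathbf c$, with a larger $C$, and a small $\eta$ gives (A·3).

*Step* 3. We pass from $p$ to $F$ with a Gaussian multiplier, as in Schmeisser & Stenger (2007). Put $G(z)=F(z)e^{-\gamma z^2/L}$ and $c_{l\xi}=G_l(\xi)$. Let $\Gamma$ be the boundary of the square with centre zero and half-side $L+1/2$. For real $|s|\leqslant L$, the residue theorem gives

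$$G_l(s)-p_l(s)=\frac{\omega_l(s)}{2\pi\mathrm i}\int_\Gamma\frac{G_l(z)\,dz}{\omega_l(z)(z-s)}.$$

For $z=x+\mathrm iy$ on $\Gamma$ we have $|\omega_l(z)|\geqslant c_Be^{\pi\mu_l'|y|}$, and hence

$$|G_l(z)/\omega_l(z)|\leqslant C_B\exp\{\alpha L-\pi\gamma|y|+\gamma(y^2-x^2)/L\}\leqslant C_Be^{-3\gamma L/4}.$$

So $|G-p|\leqslant e^{-\gamma L/2}$ on $[-L,L]$ for large $L$. Now (A·3) yields

$$1/2\leqslant e^{\gamma L/4}\{\max_k|x_k^{\rm T}F(s_k)|+Ce^{-\gamma L/2}\},$$

which proves the lemma. $\square$

In the next two lemmas, $\kappa_1\geqslant\cdots\geqslant\kappa_d>0$ are arbitrary and $\tau_{lh}$ is given by (3·1). Let $\mathcal P$ be the set of real vector polynomials with $\deg g_l<\kappa_l(N\ell)^{1/2}$ for each $l$.

**Lemma A3.** *For a regular design and any $\epsilon>0$, there is an interval $\mathcal E=[\delta_0,1-\delta_1]$, with $\delta_h\asymp\ell/N$, such that with high probability every $g\in\mathcal P$ satisfies*

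$$\sup_{\mathcal E}|g|\leqslant N^{o(1)}\|g\|_*,\qquad\sup_{t\in[0,1],\,|t-h|\leqslant1/2}|g_l(t)|\leqslant N^{\tau_{lh}/2+\epsilon}\|g\|_*\quad(h=0,1).$$

*Proof.* We construct one majorant for each component. Each is a mixture of Green functions of intervals, a representation familiar from discrete orthogonal polynomials (Kuijlaars & Van Assche, 1999).

For small $\eta>0$, let $v_h$ be the continuous function on $[0,\kappa_1]$ with $v_h(\kappa_1)=\eta$ and slope $-(1+\eta)/\theta_j(Q_h)$ on $(\kappa_{j+1},\kappa_j)$. Put

$$\delta_h(y)=v_h(y)^2\ell/(4N),\qquad\mathcal E(y)=[\delta_0(y),1-\delta_1(y)],\qquad\mathcal E=\mathcal E(0).$$

These intervals increase with $y$. Let $\mathfrak g_y$ be the Green function of the complement of $\mathcal E(y)$ with pole at infinity, extended by zero on $\mathcal E(y)$. Define

$$\phi_l(z)=(N\ell)^{1/2}\int_0^{\kappa_l}\mathfrak g_y(z)\,dy.$$

Then $0\leqslant\phi_l\leqslant\phi_1$, with $\phi_l=\phi_1$ on $\mathcal E(\kappa_l)$ and $\phi_l=0$ on $\mathcal E$. On each half of $[0,1]$ the maximum of $\phi_l$ is at the endpoint. Since $\mathfrak g_y(h)\sim2\delta_h(y)^{1/2}$,

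$$\phi_l(h)/\ell\to\int_0^{\kappa_l}v_h(y)\,dy=\tau_{lh}/2+O(\eta).$$

Put $L=\lceil\ell^{1/2}\rceil$. It suffices to show that, with high probability,

$$|g_l(z)|\leqslant\exp\{\phi_l(z)+CL\}\|g\|_*\quad\text{for all }g\in\mathcal P,\ l\text{ and }z.\tag{A·5}$$

First we show that Lemma A2 can be applied in the coordinate $s=N(t-t_*)$. This is needed for all $t_*\in J$ whose distance from the nearer endpoint is a multiple of $1/N$ and at least $L/N$. The intensity in such a window differs from $ds\,Q_h(dx)$ by $o(L)$ in total variation. Let $\Lambda$ be the minimum of the two intensities.

The conclusion of Lemma A2 is preserved when points are added. The homogeneous process is a $\Lambda$-process plus an independent process that is empty with probability $e^{-o(L)}$. The failure probability under $\Lambda$, and hence under the actual intensity, is therefore at most $e^{-cL+o(L)}$. There are $O(\ell^4)$ windows, so by (D1) the conclusion holds in all of them with high probability.

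Now take $g\ne0$, normalised so that $\max_l\sup_z|g_l(z)|e^{-\phi_l(z)}=1$. The function $\log|g_l|-\phi_l$ is subharmonic off $\mathcal E(\kappa_l)$ and tends to $-\infty$ at infinity. So the maximum is attained for some $l$ at a real $t_0\in\mathcal E(\kappa_l)$, and $|g(t_0)|\geqslant e^{\phi_1(t_0)}$.

Suppose that $t_0\notin J$. All components of $g$ are bounded by one on $\mathcal E$. By Bernstein's inequality for polynomials, $g$ oscillates by $O(\ell^{-1/4})$ on the cell containing $t_0$. Then (D2) gives $\|g\|_*\geqslant c$.

Suppose instead that $t_0\in J$, by symmetry near zero. In the upper half-plane $\phi_l={\rm Re}\,\Phi_l$, where, uniformly for $|z|\leqslant2\ell^4/N$,

$$\Phi_l'(z)=-(N\ell)^{1/2}\int_0^{\kappa_l}[\{\delta_0(y)-z\}\{1-\delta_1(y)-z\}]^{-1/2}dy=-N\{\Psi_l(Nz/\ell)+o(1)\},$$

$$\Psi_l(\zeta)=\int_0^{\kappa_l}\{v_0(y)^2/4-\zeta\}^{-1/2}dy.$$

The slope of $v_0^2$ is bounded away from zero, so $\Psi_l$ is bounded and uniformly continuous on the closed upper half-plane. At $\zeta=Nt_0/\ell$ its imaginary part is $\pi\mu_l$, where $\mu_l=\sum_{j\geqslant l}\nu_j$ and

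$$\nu_j=\frac1\pi\int_{\kappa_{j+1}}^{\kappa_j}\{\zeta-v_0(y)^2/4\}^{-1/2}\,1\{v_0(y)^2<4\zeta\}\,dy.$$

The substitution $v=v_0(y)$ gives

$$\sum_j\frac{\nu_j}{\theta_j(Q_0)}\leqslant\frac1{(1+\eta)\pi}\int_0^{2\surd\zeta}\frac{dv}{(\zeta-v^2/4)^{1/2}}=\frac1{1+\eta}.$$

Since $t_0\geqslant c\ell/N$, there is a window centre $t_*$ with $t_0=t_*+s_0/N$ and $|s_0|\leqslant1$. Put $a=-{\rm Re}\,\Psi_1(\zeta)$, which is bounded. Use $L=o(\ell)$, the symmetry of $\phi_l$ about the real axis, and $\phi_l\leqslant\phi_1$ on that axis. For every $l$ and $|z|\leqslant2L$ we obtain

$$\phi_l(t_*+z/N)\leqslant\phi_1(t_0)+a\,{\rm Re}(z-s_0)+\pi\mu_l|{\rm Im}\,z|+o(L).$$

Lemma A2 therefore applies to $F(z)=g(t_*+z/N)\exp\{-\phi_1(t_0)-a(z-s_0)\}$. As $\phi_1\geqslant0$, it gives $\|g\|_*\geqslant e^{-CL}$. This proves (A·5). $\square$

**Lemma A4.** *For a regular design, let $M=Q_0\{x\ne0\}$, and suppose that $\theta_j(Q_0)=M/j$ whenever $\kappa_j>\kappa_{j+1}$. For each $l$ and $\epsilon>0$, with high probability there is a $g\in\mathcal P$ with*

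$$\|g\|_*\leqslant C\ell,\qquad|g_l(0)|\geqslant N^{\tau_{l0}/2-\epsilon}.$$

*Proof.* Summation by parts in (3·1) gives

$$\tau_{l0}=M^{-1}\sum_j\{\kappa_j^2-(\kappa_j-\kappa_l)_+^2\},\qquad\sum_l\tau_{l0}=M^{-1}\Big(\sum_l\kappa_l\Big)^2.\tag{A·6}$$

Let $m_l=\lceil\kappa_l(N\ell)^{1/2}\rceil-1$ and $\delta^{1/2}=\sum_lm_l/(2MN)$. The map

$$t(\zeta)=\delta-(1-\delta)(\zeta+\zeta^{-1}-2)/4$$

sends the unit circle onto $[\delta,1]$ and $(0,1)$ onto $(-\infty,\delta)$. Let $\zeta_0\in(0,1)$ correspond to $t=0$. List the points with $t_k<\delta$ and $x_k\ne0$ as $k=1,2,\ldots$, and let $\zeta_k\in(0,1)$ correspond to $t_k$.

We construct a matrix Blaschke product (Potapov, 1955). Put $D(\zeta)={\rm diag}(\zeta^{-m_l})$, $B_0=I$ and

$$b_k(\zeta)=\frac{\zeta-\zeta_k}{1-\zeta_k\zeta},\qquad B_k=B_{k-1}(I-\Pi_k+b_k\Pi_k).$$

Here $\Pi_k$ is a real rank-one orthogonal projection whose range contains $B_{k-1}(\zeta_k)^{\rm T}D(\zeta_k)x_k$. The final product $B$ is analytic and contractive on the closed unit disc, and $\det B=\prod_kb_k$. The matrix $F=DB$ satisfies $x_k^{\rm T}F(\zeta_k)=0$ for all listed $k$.

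Write $\zeta=e^{-y}$, so that $\delta-t=(1-\delta)\sinh^2(y/2)$. Then $-\log\zeta_0\sim2\delta^{1/2}$ and

$$|b_k(\zeta_0)|=\frac{\sinh\{(y_0-y_k)/2\}}{\sinh\{(y_0+y_k)/2\}}=\{1+O(\delta)\}\frac{t_k}{\{\delta^{1/2}+(\delta-t_k)^{1/2}\}^2}.$$

The function $\log[\{1+(1-x)^{1/2}\}^2/x]$ is square integrable on $[0,1]$, with integral $2$. By (D1) and Chebyshev's inequality, $-\sum_k\log|b_k(\zeta_0)|=\{2M+o_p(1)\}N\delta$. With (A·6), this gives

$$\log|\det F(\zeta_0)|=2\delta^{1/2}\sum_lm_l-2MN\delta+o_p(\ell)=\frac\ell2\sum_l\tau_{l0}+o_p(\ell).\tag{A·7}$$

If row $l$ of $B$ is $\sum_{j\geqslant0}c_{lj}\zeta^j$, define row $l$ of a real polynomial matrix $G$ by

$$G_l\{t(\zeta)\}=\sum_{j<m_l}c_{lj}(\zeta^{j-m_l}+\zeta^{m_l-j}).$$

Its columns belong to $\mathcal P$. The difference $G\{t(\zeta)\}-F(\zeta)$ is analytic on the disc. It is $O(\ell)$ on the circle, by the logarithmic bound for Fourier partial sums, and so it is $O(\ell)$ throughout the disc. Also $F$ is contractive on the circle. Every column $g$ of $G$ therefore has $\|g\|_*\leqslant C\ell$.

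By Lemma A3, row $j$ of $G(0)$, and hence of $F(\zeta_0)$, has norm at most $N^{\tau_{j0}/2+o_p(1)}$, for every $j$. Hadamard's inequality and (A·7) force each of these bounds to be attained up to a factor $N^{o_p(1)}$. Since $\tau_{l0}>0$, some entry of row $l$ of $G(0)$ has the required size. $\square$

We return to the observed design and the space $\mathbb G$. The next lemma handles the approximation error and the within-subject dependence.

**Lemma A5.** *Let $\tau\geqslant0$. Suppose that, for every $\epsilon>0$, with high probability $\sup_{[0,1]}|g_l|\leqslant N^{\tau/2+\epsilon}\|g\|_*$ for all $g\in\mathbb G$. Then $\hat\beta$ is unique with high probability, and (3·2) holds with $\tau$ in place of $\tau_l$.*

*Proof.* Write $K=K_n$. If $K\leqslant N^{1/2}/\ell$, Theorem 1(a) applies, since $A_n=K$. Passing to subsequences, we may thus assume that $K=N^{1/2+o(1)}$.

Apply Lemma A3 with the numbers $\kappa_j+1$ and $\epsilon=1$. It gives uniqueness, and an interval $\mathcal E$. Write $\|\cdot\|_q$ for the $L_q(\mathcal E)$ norm, $S$ for the orthogonal projection of $L_2(\mathcal E)^d$ on $\mathbb G$, and $\varphi(t)=\{(t-\delta_0)(1-\delta_1-t)\}^{1/2}$. We use the following classical facts.

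* Legendre partial sums are uniformly bounded on $L_q$ for $4/3<q<4$ (Pollard, 1947).
* The orthonormal Legendre polynomials on $\mathcal E$ are bounded by $C\varphi^{-1/2}$ (Szegő, 1975, Theorem 7.3.3). They are thus uniformly bounded in $L_q$ for $q<4$.
* For degree less than $K$ and $q\geqslant1$, we have $\|\varphi g'\|_q\leqslant CK\|g\|_q$ and $\sup_{\mathcal E}|g|\leqslant CK^{2/q}\|g\|_q$ (Ditzian & Totik, 1987; DeVore & Lorentz, 1993).

Fix $q\in(2,4)$, with conjugate exponent $q'$.

*Step* 1. Replace the observations near the endpoints by an integral, and define

$$\mathcal Q(g,p)=\sum_{t_k\notin J}w_k(x_k^{\rm T}g)(x_k^{\rm T}p)+\int_{\mathcal E\cap J}g^{\rm T}Wp.$$

By Hölder's inequality and the size of the cells,

$$\sum_I|I|({\rm osc}_Ig)^q\leqslant\sum_I|I|^q\int_I|g'|^q\leqslant C\ell^{-q/4}\|g\|_q^q.$$

The same holds with $2$ or $q'$ in place of $q$. Freeze $g$ and $p$ at one point of each cell and use (A·2). With high probability, uniformly on $\mathbb G$,

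$$\Big|\mathcal Q(g,p)-\int_{\mathcal E}g^{\rm T}Wp\Big|\leqslant o(1)\|g\|_q\|p\|_{q'},\tag{A·8}$$

and likewise with $q=q'=2$. In particular $\mathcal Q(g,g)\asymp\|g\|_2^2$. Since $\|g\|_*^2\leqslant CN\|g\|_n^2$ and $|J|=2\ell^4/N$, Lemma A3 and the hypothesis give

$$\|g\|_2\leqslant N^{o(1)}\|g\|_n,\qquad\|g_l\|\leqslant N^{\tau/2+2\epsilon}\|g\|_n.\tag{A·9}$$

*Step* 2. Define $\tilde g,z\in\mathbb G$ by

$$\mathcal Q(\tilde g,p)=\sum_{t_k\notin J}w_ku_kx_k^{\rm T}p=\int_{\mathcal E}z^{\rm T}p\qquad(p\in\mathbb G).$$

We show that $\|\tilde g\|_q=O_p(R_n)$. The conditional mean of $z$ given $\mathcal F$ is $S\{1_{J^c}f\sum_kw_ku_k(\cdot)X_i(\cdot)\}$. By Pollard's theorem and the fourth-moment inequality for independent sums, its $L_q$ norm is $O_p(\rho_n+b_n^{1/2})$.

The kernel $\mathcal K$ of any component of $S$ satisfies $\int_{\mathcal E}\mathcal K(t,s)^2ds=\mathcal K(t,t)\leqslant CK/\varphi(t)$. For $s\notin J$ it satisfies $\mathcal K(t,s)^2\leqslant CN\mathcal K(t,t)$. The fourth-moment inequality given $\mathcal F$, followed by Minkowski's inequality, therefore gives

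$$E|z(t)-E\{z(t)\mid\mathcal F\}|^4\leqslant C\{K/(N\varphi(t))\}^2.$$

As $\varphi^{-q/2}$ is integrable, $\|z\|_q=O_p(R_n)$.

Next we prove that

$$\|g\|_q\leqslant C\|S(Wg)\|_q\qquad(g\in\mathbb G).\tag{A·10}$$

Write $W=A^{\rm T}A$, with $A$ continuous and upper triangular. Put $\varrho=(I-S)Wg$, so that

$$Ag=(I-S)Ag+S(A^{-\rm T}\varrho)+S\{A^{-\rm T}S(Wg)\}.$$

Approximate $A$ and $A^{-\rm T}$ uniformly within $\eta$ by upper and lower triangular polynomial matrices of degree $m$. Because $K_1\geqslant\cdots\geqslant K_d$, after these replacements each component of the first two terms involves at most $m$ Legendre polynomials. Consequently

$$\|g\|_q\leqslant C\eta\|g\|_q+C_m\|g\|_2+C\|S(Wg)\|_q.$$

Taking $\eta$ small and using $\|g\|_2\leqslant C\|S(Wg)\|_2$ proves (A·10). By (A·8), duality and the boundedness of $S$ on $L_{q'}$, we have $\|S(W\tilde g)-z\|_q\leqslant o(1)\|\tilde g\|_q$. Hence $\|\tilde g\|_q\leqslant C\|z\|_q=O_p(R_n)$.

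*Step* 3. We correct $\tilde g$ so that it cannot grow outside $\mathcal E$. Put $m=\lceil\ell^3\rceil$. If $K_j<(N/\ell)^{1/2}$, let $v_j=0$. Otherwise, let $\tilde g_j-v_j$ be the $L_2(\mathcal E)$ projection of $\tilde g_j$ on the polynomials in $\mathbb G_j$ that vanish to order $m$ at both ends of $\mathcal E$. We claim that

$$\|v\|_2\leqslant N^{1/q-1/2+o(1)}\|\tilde g\|_q.\tag{A·11}$$

Rescale $\mathcal E$ to $[-1,1]$, and let $L_i$ be the Legendre polynomial with $L_i(1)=1$. The derivative $L_i^{(s)}(1)$ is a polynomial in $i$ of degree $2s$, and $L_i$ has the parity of $i$. Thus, for polynomials $H_+$ and $H_-$ of degree less than $2m$,

$$v_j=\sum_{i<K_j}(i+\tfrac12)\{H_+(i)+(-1)^iH_-(i)\}L_i,$$

$$\|v_j\|_2^2=\sum_{i<K_j}(i+\tfrac12)\{H_+(i)+(-1)^iH_-(i)\}^2.$$

By Markov's inequality for polynomials, each of $|H_+\pm H_-|$ exceeds half of its maximum over $[0,K_j-1]$ on a subinterval of length $cK_j/m^2$. Summing over even and odd $i$ separately gives $\sup|H_\pm|\leqslant Cm^2\|v_j\|_2/K_j$. The total variation of $H_\pm$ is at most $4m\sup|H_\pm|$.

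Let $S_i$ denote the $i$th Legendre partial sum. Summation by parts in $\|v_j\|_2^2=\int v_j\tilde g_j$ yields

$$\|v_j\|_2\leqslant Cm^3K_j^{-1}\max_{i<K_j}|S_i\tilde g_j(\pm1)|\leqslant Cm^3K_j^{2/q-1}\|\tilde g\|_q,$$

which proves (A·11).

Put $\bar g=\tilde g-v$. Expand $\bar g_j$ in a Taylor series at the ends of $\mathcal E$ and use Markov's inequality. On $[0,1]\setminus\mathcal E$, we find that $|\bar g_j|$ is at most $\sup_{\mathcal E}|\bar g_j|$ times $\sum_s(CK_j^2\ell/N)^s/s!$. If $K_j<(N/\ell)^{1/2}$, this sum is bounded. Otherwise it starts at $s=m$, and it is bounded because $K_j^2\ell/N=O(\ell^2)$. Therefore

$$\sup_{[0,1]}|\bar g|\leqslant N^{1/q+o(1)}\|\tilde g\|_q,\qquad\|\bar g\|=O_p(R_n).\tag{A·12}$$

*Step* 4. Let $p=\hat g-\bar g$. The equations defining $\hat g$ and $\tilde g$ give

$$\|p\|_n^2=\int_{\mathcal E\cap J}\tilde g^{\rm T}Wp+\sum_{t_k\notin J}w_k(x_k^{\rm T}v)(x_k^{\rm T}p)+\sum_{t_k\in J}w_k(u_k-x_k^{\rm T}\bar g)x_k^{\rm T}p.$$

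The first term is at most $C|J|^{1/2-1/q}\|\tilde g\|_q\|p\|_2$, and (A·9) bounds $\|p\|_2$. The second is at most $C\|v\|_2\|p\|_n$. For the third, use (A·12) and $\sum_{t_k\in J}w_k(1+u_k^2)=O_p(\ell^4/N)$. Since $R_n\geqslant N^{-1/4+o(1)}$, we obtain

$$\|p\|_n=O_p(N^{1/q-1/2+o(1)}R_n).$$

Take $q$ close to $4$ and apply (A·9) to $p_l$. As $\hat\beta-\beta=\bar g+p+(g^*-\beta)$, the lemma follows. $\square$

*Proof of Theorem* 2. (a) Apply Lemma A3 with $\kappa_j+\eta$ in place of $\kappa_j$. Expression (3·1) is continuous in the $\kappa_j$, so letting $\eta$ decrease to zero verifies the hypothesis of Lemma A5 with $\tau=\tau_l$.

(b) Formula (3·3) follows by summation by parts, as in (A·6). If $\kappa_l=0$, then $\tau_l=0$ and (3·4) follows from Theorem 1(b). Otherwise, assume by symmetry that $f(0)=f_*$, and discard the coordinates with $\kappa_j=0$. The resulting design is regular and satisfies the hypothesis of Lemma A4 with $M=f_*$. Apply that lemma with the numbers $(1-\eta)\kappa_j$, and extend the resulting $g$ by zero components.

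Let $m=\lfloor c(N\ell)^{1/2}\rfloor$, with $c$ small depending on $\eta$. The normalised Legendre reproducing kernel at zero is a polynomial $\chi$ of degree less than $m$ with $\chi(0)=1$ and $\|\chi\|=1/m$. Then $p=\chi g$ belongs to $\mathbb G$, and

$$\sum_k(x_k^{\rm T}p)^2\leqslant C\ell^2\sum_k\chi(t_k)^2=O_p(\ell^2),\qquad\|p_l\|\geqslant|g_l(0)|/K_l.$$

By (A·1), with high probability the conditionally normal variable $\int(\hat\beta_l-\beta_l)p_l/\|p_l\|$ has variance at least $N^{(1-\eta)^2\tau_l-1-\eta}$. Its square is at most ${\rm ISE}(\hat\beta_l)$. Since $\eta$ is arbitrary, (3·4) follows. $\square$

*Proof of Theorem* 3. For the upper bound, take a subspace $U$ on which the $l$th coordinate vanishes. Let $Q^U$ be the restriction of $Q_0$ to $U^\perp$, regarded as a measure on that space. For $V'\subseteq U^\perp$,

$$Q^U\{x\not\perp V'\}=r(U\oplus V')-r(U).$$

The smallest ratio of mass to dimension for $Q^U$, say $\theta^U$, is thus the inner infimum in the definition of $\vartheta_l(Q_0)$. Choose $U$ so that $\theta^U$ is positive and close to $\vartheta_l(Q_0)$.

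Let $g^U$ be the projection of $g\in\mathbb G$ on $U^\perp$. Then $g_l^U=g_l$, and $x_k^{\rm T}g^U=x_k^{\rm T}g$ whenever $x_k\perp U$. Use the common degree bound $(\kappa+\eta)(N\ell)^{1/2}$, and let $\phi$ be the common majorant in (A·5). Construct $\phi^U$ in the same way, with $\theta^U$ in place of $\theta_d(Q_0)$ and with $v_1$ unchanged.

Repeat the proof of (A·5) for $g^U$ and $\phi^U$, in orthonormal coordinates on $U^\perp$. If the maximising point satisfies $t_0\leqslant\ell^4/N$, apply Lemma A2 to the observations with $x_k\perp U$. Otherwise $\phi(t_0)=\phi^U(t_0)+o(\ell)$: both vanish unless $t_0$ is within $O(\ell/N)$ of $1$, where they are $O(\ell)$ and agree up to a factor $1+o(1)$. In that case (A·5) itself bounds the maximum. In both cases $|g^U|\leqslant N^{o(1)}\exp(\phi^U)\|g\|_*$, and hence

$$\sup_{[0,1/2]}|g_l|\leqslant N^{\kappa^2/(2\theta^U)+O(\eta)}\|g\|_*.$$

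Treat the other endpoint in the same way and apply Lemma A5.

For the lower bound, assume by symmetry that $\vartheta_l(Q_0)\leqslant\vartheta_l(Q_1)$, and take $\lambda>\vartheta_l(Q_0)$. Let $V$ minimise $r(V)-\lambda\dim V$, with $r$ computed from $Q_0$. A minimiser exists because $r$ is lower semicontinuous on each Grassmannian, by Fatou's lemma. The $l$th coordinate does not vanish on $V$, for otherwise the choice $U=V$ would give $\vartheta_l(Q_0)\geqslant\lambda$.

Project the covariates on $V$. Add an independent Poisson process on $[0,1]$ with rate $N\{\lambda\dim V-r(V)\}$ and marks uniform on the unit sphere of $V$. This rate is nonnegative, by comparison with the zero subspace. The enlarged design is regular. At the endpoint zero, a nonzero $V'\subseteq V$ now has mass

$$r(V')+\lambda\dim V-r(V)\geqslant\lambda\dim V',$$

with equality for $V'=V$. Lemma A4 therefore applies in $V$, with $M=\lambda\dim V$ and the common value $(1-\eta)\kappa$. Choose one coordinate axis of $V$ along the projection of the $l$th axis of $R^d$. We obtain a $V$-valued polynomial $g$ with

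$$\|g\|_*\leqslant C\ell,\qquad|g_l(0)|\geqslant N^{(1-\eta)^2\kappa^2/(2\lambda)-\eta}.$$

The first bound holds in particular for the observed design. Finish as in the proof of Theorem 2(b), conditioning also on the added points, and let $\lambda$ decrease to $\vartheta_l(Q_0)$. $\square$

*Proof of Corollary* 1. Here $R_n^2\asymp K_l/N=N^{-1/2+o(1)}$. Combine (3·2), (3·4) and Theorem 1(b). $\square$
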